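\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\vh}{\widehat{\upsilon}}
\newcommand{\vs}{\upsilon^\star}
\newcommand{\tu}{\theta^{\mathrm{u}}_N}
\newcommand{\thh}{\widehat{\theta}_N}
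\newcommand{\bh}{\widehat{b}_N}
\newcommand{\xh}{\widehat{x}_N}
\newcommand{\yh}{\widehat{y}_N}
\newcommand{\dX}{d_{\X}}
\newcommand{\kb}{\overline{\kappa}}

\title{On the Unbiased Size Parameter of the Trade-Off Model:\\ Generic $1/N$ Rates, Exceptional Sets, and Data-Driven Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The trade-off (TRO) model of Tsang and Shehadeh mixes a sample average objective with a distributionally robust one. They proved that some mixing weight $\tu$ makes the optimal value unbiased, and that this weight is $O(N^{-1/2})$, or $o(N^{-1/2})$ if the true solution is unique. We sharpen this result for the same class of problems: a compact feasible set in $\R^n$ and a Lipschitz cost with a square-integrable modulus. For almost every value of the deterministic linear part of the cost, $\tu=O(1/N)$, and $N\tu$ tends to an explicit constant when the worst-case costs converge. No convexity, differentiability, or growth condition is assumed. More generally, for $\alpha\in[1/2,1]$, we show that $\tu=O(N^{-\alpha})$ outside a set of cost vectors of zero $(n-2+2\alpha)$-dimensional Hausdorff measure. An inventory problem shows that this is optimal for every $\alpha$ and $n$. Finally, whereas $\tu$ depends on the unknown distribution, we compute from the sample a weight whose bias is $o(N^{-1/2})$ for every cost vector and $o(1/N)$ for almost every one.
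\end{abstract}

\section{Introduction}\label{sec:intro}

We study the stochastic program
\begin{equation}\label{eq:SO}
\vs(c)=\min_{x\in\X}\big\{c^\top x+F(x)\big\},\qquad F(x)=\E_{\Prob^\star}[f(x,\xi)].
\end{equation}
Here $\X\subset\R^n$ is compact, $\xi$ is a random vector in $\Xi\subseteq\R^\ell$ with unknown law $\Prob^\star$, and $c\in\R^n$ is a known \emph{cost vector}, such as a vector of ordering or first-stage costs. Displaying $c$ loses no generality, since $c=0$ is allowed. Given $N$ observations with empirical law $\widehat\Prob_N$, the sample average approximation (SAA) replaces $F$ with $F_N(x)=\E_{\widehat\Prob_N}[f(x,\xi)]$. Its optimal value is too low on average. Distributionally robust optimization (DRO) uses the worst expected cost over an ambiguity set $\calP_N$, and tends to err in the other direction.

The trade-off (TRO) model of \citet{TS} interpolates between the two:
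\begin{equation}\label{eq:TRO}
\vh_N(\theta)=\min_{x\in\X}\Big\{c^\top x+(1-\theta)F_N(x)+\theta\sup_{\Q\in\calP_N}\E_\Q[f(x,\xi)]\Big\}.
\end{equation}
They call $\theta\in[0,1]$ the \emph{size parameter} and $\calP_N$ the \emph{shape parameter}. Denote the SAA bias and the expected gap between DRO and SAA by
\[
b_N(c)=\vs(c)-\E[\vh_N(0)]\ge0,\qquad \Delta_N(c)=\E[\vh_N(1)]-\E[\vh_N(0)].
\]
The central statistical result for this model is the debiasing theorem of \citet[Theorems 4--6]{TS}. If $\E[\vh_N(1)]\ge\vs(c)$, then $\E[\vh_N(\tu)]=\vs(c)$ for some $\tu\in[0,1]$. If also $\inf_N\Delta_N(c)>0$ and $f$ is Lipschitz in $x$ with a square-integrable modulus, then $\tu=o(\sqrt{\log\log N/N})$. Under a further uniform integrability hypothesis, $\tu=O(N^{-1/2})$, and $\tu=o(N^{-1/2})$ when \eqref{eq:SO} has a unique solution. These are upper bounds on a quantity that depends on $\Prob^\star$. They leave open what its order is and whether it can be found from data. This paper addresses both questions.

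Two other studies analyze the same mixture. \citet{Wang} prove that an unbiased weight exists for distance-based shapes. \citet{Jin} use moment-based shapes with a weight proportional to $N^{-1/2}$. For SAA itself, mean rates of order $N^{-1/2}$ hold very broadly \citep{NWG}. Expansions at order $1/N$ are classical, but they assume local regularity at the solution, such as a twice differentiable expected cost and a second-order sufficient condition (\citealp[Section 5.1]{SDR}; \citealp[Theorem 5.23]{vdV}). The bias correction of \citet{ILW} and the nonsmooth limit theory of \citet{DDJ} likewise assume local structure. For linear costs, \citet{YY} describe the decision regret through the local growth of a support function. Without such structure the SAA bias can have any polynomial order from $N^{-1/2}$ downward \citep{Partani}, so the rate $1/N$ cannot hold for every instance.

We therefore ask how large the set of slow instances is as $c$ varies. This viewpoint comes from the study of generic behavior in deterministic optimization \citep{BDL,DIL}, where it is known that Alexandrov's theorem gives quadratic growth for almost every linear perturbation. Random linear perturbations are also known to stabilize nonconvex minimizers in online learning \citep{AGH,SN}. Quadratic growth alone, however, does not yield a limiting constant, because the sampled costs need not be differentiable at the solution. We overcome this by differentiating the sampled costs along the solution map, and we control expectations with a convex-order inequality that needs only second moments.

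\subsection{Contributions}
\begin{itemize}[leftmargin=5mm,itemsep=1mm]
\item \emph{Optimal rates.} Under the hypotheses of \citet[Theorem 5]{TS}, we prove that $\tu=O(1/N)$ for Lebesgue-almost every $c$. For each $\alpha\in[1/2,1]$, the rate $O(N^{-\alpha})$ fails only on a set of zero $(n-2+2\alpha)$-dimensional Hausdorff measure (Theorem~\ref{thm:rate}). Neither the rate nor the dimension can be lowered (Theorem~\ref{thm:sharp}).
\item \emph{Exact constants.} When the rescaled worst-case costs converge, we find the limit of the rescaled $\tu$ at scale $1/N$ for almost every $c$ (Theorem~\ref{thm:exact}) and at scale $N^{-1/2}$ for every $c$ (Theorem~\ref{thm:all}). These results also cover shrinking shapes, for which $\Delta_N\to0$. To our knowledge, the $1/N$ expansion for arbitrary Lipschitz costs on arbitrary compact sets is new even for SAA.
\item \emph{Calibration from data.} We give a single rule for choosing $\theta$ whose bias is always $o(N^{-1/2})$ and is $o(1/N)$ for almost every $c$. It leaves the asymptotic variance of SAA unchanged (Theorem~\ref{thm:data}).
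\end{itemize}

\subsection{Structure of the paper}
Section~\ref{sec:finite} gives finite-sample bounds. Section~\ref{sec:rate} contains the rate theorem and its converse. Section~\ref{sec:asym} identifies the constants, and Section~\ref{sec:data} treats the data-driven rule. Proofs are in Appendix~\ref{app:proofs}. The published results they use are stated in Appendix~\ref{app:known}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $\|\cdot\|_\infty$ for the norm of $C(\X)$, $\dX$ for the diameter of $\X$, and $\calH^s$ for $s$-dimensional Hausdorff measure. The solution set of \eqref{eq:SO} is $\X^\star(c)$. Its lexicographically smallest element, a Borel function of $c$, is $x(c)$ or $x_c$. The symbol $\tu$ always means the \emph{smallest} unbiased size parameter; by concavity it is the only one if $\E[\vh_N(1)]>\vs(c)$. We set $\G_N\varphi=\sqrt N(\E_{\widehat\Prob_N}\varphi-\E_{\Prob^\star}\varphi)$. For nonnegative random variables, $U\preceq V$ means that $\E(U-a)_+\le\E(V-a)_+$ for all $a\ge0$. Equivalently, $\E\Psi(U)\le\E\Psi(V)$ for every convex nondecreasing $\Psi$ on $[0,\infty)$.

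\section{Finite-Sample Properties}\label{sec:finite}

The objective in \eqref{eq:TRO} equals $c^\top x+F_N(x)+\theta H_N(x)$, where
\[
H_N(x)=\sup_{\Q\in\calP_N}\E_\Q[f(x,\xi)]-F_N(x).
\]
The following assumption is in force throughout.

\begin{assumption}\label{as:basic}
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item $\X$ is nonempty and compact, and the observations $\xi_1,\xi_2,\dots$ are i.i.d.\ with law $\Prob^\star$.
\item $f$ is measurable in $\xi$, $\E[f(x_0,\xi)^2]<\infty$ for some $x_0\in\X$, and $|f(x,\xi)-f(x',\xi)|\le\kappa(\xi)|x-x'|$ for all $x,x'\in\X$ and $\xi\in\Xi$, where $\kb^2:=\E[\kappa(\xi)^2]<\infty$.
\item For each $N$, $H_N$ is a random element of $C(\X)$ with $\E\|H_N\|_\infty<\infty$.
\end{enumerate}
\end{assumption}

Parts (a) and (b) are among the hypotheses of \citet[Theorem 5]{TS}. Part (c) follows from their Assumption 1 and the finiteness of their constant $\overline C_N$, which their Theorem 4 uses. The assumption does not involve $c$. It allows integer variables and nonconvex costs, and $\calP_N$ need not be star-shaped.

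We measure the sensitivity of \eqref{eq:SO} to its cost vector by
\begin{equation}\label{eq:W}
W_c(u)=\vs(c)+u^\top x_c-\vs(c+u),\qquad \omega_c(r)=\max_{|u|\le r}W_c(u).
\end{equation}
The function $\vs$ is concave, and every point of $\X^\star(c)$ is a supergradient at $c$. Hence $W_c$ is convex and nonnegative, and $W_c(0)=0$. The sampling error $F_N-F$ is not linear in $x$, but the next theorem shows that it creates no more bias than a worst-case linear perturbation of comparable size.

\begin{theorem}\label{thm:finite}
There are an absolute constant $C$ and random variables $R_N\ge0$, not depending on $c$, with $\E[R_N^2]\le Cn\kb^2/N$, such that the following hold for every $N$.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item For every $c$, $\;b_N(c)\le\E[\omega_c(R_N)]\le\dX\,\kb\sqrt{Cn/N}$.
\item If $c$ is drawn with independent coordinates whose densities are at most $\phi$, then the mean of $b_N(c)$ is at most $Cn^3\phi\,\dX\,\kb^2/N$.
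\item If $b_N(c)<\Delta_N(c)$, then $\tu$ exists and $\tu\le b_N(c)/\Delta_N(c)$.
\end{enumerate}
\end{theorem}

The $N^{-1/2}$ bound in (i) is a standard consequence of chaining, (ii) is in the spirit of the stability bound of \citet{SN}, and (iii) is the concavity argument of \citet{TS}. What we need later is the first inequality in (i), which Lemma~\ref{lem:dom} proves in the stronger order $\preceq$.

\section{Convergence Rate of the Unbiased Size Parameter}\label{sec:rate}

\subsection{Size of the Exceptional Sets}

We can now state the main rate theorem.

\begin{theorem}\label{thm:rate}
For each $\alpha\in[1/2,1]$ there is a set $\mathcal E_\alpha\subset\R^n$, depending only on $\X$ and $F$, with
\[
\calH^{\,n-2+2\alpha}(\mathcal E_\alpha)=0\qquad\text{and}\qquad\mathcal E_{1/2}=\emptyset,
\]
such that $b_N(c)=O(N^{-\alpha})$ for all $c\notin\mathcal E_\alpha$. For such $c$, and for any shape parameters with $\liminf_N\Delta_N(c)>0$, the parameter $\tu$ exists for all large $N$ and
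\[
\tu=O(N^{-\alpha}).
\]
In particular, the rate $O(1/N)$ holds outside a Lebesgue-null set of cost vectors.
\end{theorem}

At $\alpha=1/2$ this is the bound of \citet{TS} without their uniform integrability hypothesis. At $\alpha=1$ the exponent doubles. The same exceptional set serves for all shape parameters.

\subsection{Sharpness in Inventory Control}

The converse already appears in the inventory problem used by \citet{TS}, with prices normalized. Take
\begin{equation}\label{eq:inv}
\X=[0,1]^n,\qquad\Xi=\R,\qquad f(x,\xi)=-\min\{x_1,\xi\},\qquad\Prob^\star([0,1])=1,
\end{equation}
and let $\calP_N$ be the 1-Wasserstein ball of radius one about $\widehat\Prob_N$. The proof below shows that $H_N\equiv1$, so Assumption~\ref{as:basic} holds and $\Delta_N\equiv1$.

\begin{theorem}\label{thm:sharp}
In problem \eqref{eq:inv}, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
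\item For every $n$ and $\alpha\in[1/2,1]$ there is a law $\Prob^\star$ such that
\[
0<\liminf_N N^\alpha\tu\le\limsup_N N^\alpha\tu<\infty
\]
on a set of cost vectors of positive $\calH^{\,n-2+2\alpha}$ measure.
\item For $n=1$ there is a law $\Prob^\star$ with the following property. For any positive sequence $\varepsilon_N\to0$, there is a dense set of $c\in[1/4,3/4]$ at which \eqref{eq:SO} has a unique solution and $\tu>\varepsilon_N/\sqrt N$ infinitely often.
\end{enumerate}
\end{theorem}

By (i), the bound $O(N^{-\alpha})$ in Theorem~\ref{thm:rate} cannot be replaced with $o(N^{-\alpha})$. Applying (i) with exponents slightly below $\alpha$ shows that, for $\alpha>1/2$, the dimension $n-2+2\alpha$ cannot be reduced. By (ii), uniqueness of the solution implies no rate better than $o(N^{-1/2})$. Any faster rate must therefore allow exceptions.

\section{Asymptotic Properties}\label{sec:asym}

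To obtain constants, we ask that the shapes have a limit after rescaling.

\begin{assumption}\label{as:shape}
There are constants $s_N>0$ and $h\in C(\X)$ such that $\E\|H_N/s_N-h\|_\infty\to0$.
\end{assumption}

\begin{example}
Suppose the worst-case expected costs converge uniformly on $\X$, almost surely, to a deterministic function, as they do under Assumption 3(b) of \citet{TS}. If $\|H_N\|_\infty$ is uniformly integrable, then Assumption~\ref{as:shape} holds with $s_N=1$.
\end{example}

\begin{example}
Let $\calP_N$ be the 1-Wasserstein ball of radius $s_N$ on $\Xi=\R^\ell$. Suppose $f(x,\cdot)$ is convex, with a least Lipschitz constant $h(x)$ that is continuous in $x$. Then $H_N=s_Nh$ \citep[Theorem 6.3]{MEK}. The radius may tend to zero.
\end{example}

\subsection{Almost Every Cost Vector}

\begin{definition}[Regular Cost Vector]\label{def:reg}
A cost vector $c$ is \emph{regular} if $\X^\star(c)=\{x_c\}$ and there are a symmetric positive semidefinite matrix $A$ and a measurable map $g:\Xi\to\range A$, with $|g|\le\kappa$, such that:
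\begin{enumerate}[label=(R\arabic*),itemsep=0mm]
\item as $u\to0$, $\;x(c+u)=x_c-Au+o(|u|)$ and $W_c(u)=\frac12u^\top Au+o(|u|^2)$;
\item for $\Prob^\star$-almost every $\xi$ and every $u$ with rational coordinates,
\[
\sqrt N\,\big[f\big(x(c+u/\sqrt N),\xi\big)-f(x_c,\xi)\big]\to-g(\xi)^\top Au .
\]
\end{enumerate}
For regular $c$, put $\Sigma=\Cov(g(\xi))$, $\;\beta(c)=\frac12\tr(A\Sigma)$, and $S_N=\G_Ng$.
\end{definition}

The vector $g(\xi)$ is a gradient of $f(\cdot,\xi)$ only in the directions in which the solution moves. In other directions the cost may have a kink at $x_c$, and the feasible set may be irregular. Rademacher's theorem in $x$ would not give (R2), since all the points $x(c)$ may lie in one null set.

\begin{proposition}\label{prop:reg}
Lebesgue-almost every $c\in\R^n$ is regular.
\end{proposition}

\begin{theorem}\label{thm:exact}
For every regular $c$, and hence for almost every $c$, the following hold.
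\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item $Nb_N(c)\to\beta(c)$.
\item Under Assumption~\ref{as:shape}, if $h(x_c)>0$ and $Ns_N\to\infty$, then $\tu$ exists for all large $N$ and
\[
Ns_N\,\tu\;\longrightarrow\;\frac{\tr(A\Sigma)}{2\,h(x_c)} .
\]
\item Under Assumption~\ref{as:shape}, let $\theta_N\in[0,1]$ be possibly random with $Ns_N\theta_N=O_\Prob(1)$, and let $\xh$ be a measurable solution of \eqref{eq:TRO} at $\theta_N$. Then
\begin{align*}
\vh_N(\theta_N)&=c^\top x_c+F_N(x_c)+s_N\theta_Nh(x_c)-\frac{S_N^\top AS_N}{2N}+o_\Prob(1/N),\\
\sqrt N(\xh-x_c)&=-AS_N+o_\Prob(1).
\end{align*}
\end{enumerate}
\end{theorem}

In part (ii), existence follows from positivity of $h$ at one point, with no hypothesis on $\E[\vh_N(1)]$. For sizes of this order, part (iii) reduces the remainder $o_\Prob(N^{-1/2})$ in \citet[Theorem 10]{TS} to $o_\Prob(1/N)$. The constant $\beta(c)$ can vanish, as it does when $\X$ is finite.

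\begin{example}
In \eqref{eq:inv} with $n=1$, let demand have a continuous positive density $p$ on $[0,1]$. For $c\in(0,1)$, the solution satisfies $\Prob^\star(\xi>x_c)=c$. Thus $c$ is regular with $A=1/p(x_c)$ and $g(\xi)=-\mathbf 1\{\xi>x_c\}$, and $N\tu\to c(1-c)/(2p(x_c))$. Theorem~\ref{thm:exact} shows that a finite limit exists for almost every $c$ under an arbitrary demand law.
\end{example}

One can also keep the cost fixed and vary the distribution, provided the family of distributions separates decisions.

\begin{corollary}\label{cor:mix}
Let $c=0$, and let $\Q_0,\dots,\Q_k$ each satisfy Assumption~\ref{as:basic}(b) with the same $\kappa$. Suppose that $T(x)=\big(\E_{\Q_i}[f(x,\xi)]-\E_{\Q_0}[f(x,\xi)]\big)_{i=1}^k$ satisfies $|T(x)-T(x')|\ge\delta|x-x'|$ on $\X$ for some $\delta>0$. Then, for Lebesgue-almost every weight vector $w$, the problem with $\Prob^\star=(1-\sum_iw_i)\Q_0+\sum_iw_i\Q_i$ has a unique solution $x^\star$, and $Nb_N$ has a finite limit $\beta$. Under the conditions on the shape in Theorem~\ref{thm:exact}(ii), $Ns_N\tu\to\beta/h(x^\star)$.
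\end{corollary}

\subsection{Every Cost Vector}

Let $\G$ be the centered Gaussian element of $C(\X)$ with covariance $\Cov(f(x,\xi),f(x',\xi))$, and let $\gamma(c)=-\E\min_{x\in\X^\star(c)}\G(x)\ge0$.

\begin{theorem}\label{thm:all}
For every $c$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item The sequence $N(\vh_N(0)-\vs(c))^2$ is uniformly integrable, and $\sqrt N\,b_N(c)\to\gamma(c)$.
\item Under Assumption~\ref{as:shape}, if $h>0$ on $\X^\star(c)$ and $\sqrt Ns_N\to\infty$, then $\tu$ exists for all large $N$, and $\sqrt Ns_N\tu$ converges to the unique $t\ge0$ with
\[
\E\min_{x\in\X^\star(c)}\{\G(x)+t\,h(x)\}=0 .
\]
\end{enumerate}
\end{theorem}

The weak limits behind this theorem come from the delta method of \citet{Shapiro}, as in \citet[Theorems 10 and 11]{TS}. Our addition is convergence of the means and the resulting equation for $t$. If the solution is unique, then $\gamma(c)=0$. Together with Theorem~\ref{thm:finite}(iii), this recovers the $o(N^{-1/2})$ case of their Theorem 6, again without assuming uniform integrability.

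\section{A Data-Driven Size Parameter}\label{sec:data}

The constants $\beta(c)$ and $\gamma(c)$ are unknown, and so is the regime that applies. We estimate the bias by comparing optimal values across sample sizes. This is the idea of the jackknife and of subsampling \citep{PRW}; \citet{Partani} developed jackknife estimators for stochastic programs that adapt to the order of the bias.

For $N\ge4$, let $K=\lceil N^{1/4}\rceil$ and $m=\lfloor N/(2K)\rfloor$. Form two disjoint groups of observations, each consisting of $K$ batches of size $m$. For $j=1,2$, let $D_j$ be the SAA optimal value of group $j$ minus the average of the SAA optimal values of its batches. A minimum of averages is at least the average of the minima, so $D_j\ge0$. The first group selects the regime and the second estimates the constant:
\[
\bh=\begin{cases}D_2\sqrt{m/N}&\text{if }D_1>m^{-3/4},\\ D_2\,m/N&\text{otherwise.}\end{cases}
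\]
Using the full sample, let $\thh$ be the smallest $\theta\in[0,1]$ with $\vh_N(\theta)=\vh_N(0)+\bh$. Set $\thh=0$ if there is none. The rule needs only optimal values, and it does not use $s_N$ or $h$.

\begin{theorem}\label{thm:data}
Suppose that Assumption~\ref{as:shape} holds, $h>0$ on $\X^\star(c)$, and $\sqrt Ns_N\to\infty$.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item For every such $c$, $\;\E[\vh_N(\thh)]-\vs(c)=o(N^{-1/2})$. With $\sigma^2=\Var(\min_{\X^\star(c)}\G)$,
\[
N\,\E\big(\vh_N(\thh)-\vs(c)\big)^2\to\sigma^2,\qquad N\,\E\big(\vh_N(0)-\vs(c)\big)^2\to\sigma^2+\gamma(c)^2 .
\]
\item If $c$ is regular, then $\E[\vh_N(\thh)]-\vs(c)=o(1/N)$ and $Ns_N\thh\to\beta(c)/h(x_c)$ in probability. In particular, $\thh/\tu\to1$ in probability when $\beta(c)>0$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

In the Lipschitz setting of the TRO model, the unbiased size parameter is $O(1/N)$ for almost every cost vector. Slower rates are confined to sets whose largest possible Hausdorff dimension we have determined, and the leading bias can be removed using the sample alone. These guarantees have two limitations. Apart from Theorem~\ref{thm:finite}, they are asymptotic and not uniform in $c$. Also, $\thh$ does not give exact unbiasedness at a fixed sample size. We do not know the best power of $n$ in Theorem~\ref{thm:finite}(ii), or the generic rate in Corollary~\ref{cor:mix} without its separation condition.

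\appendix
\section{Proofs}\label{app:proofs}

The labels (K1)--(K6) refer to Appendix~\ref{app:known}. For fixed $c$, define
\[
\Gamma(x)=c^\top x+F(x)-\vs(c)\ge0,\qquad Z_N(x)=(F-F_N)(x)-(F-F_N)(x_c).
\]
For $\rho>0$ let $M_N^\rho=\max_{x\in\X}\{\rho Z_N(x)-\Gamma(x)\}\ge0$, and write $M_N=M_N^1$. Directly from the definitions,
\begin{gather}
\vh_N(0)=c^\top x_c+F_N(x_c)-M_N,\qquad b_N(c)=\E M_N,\label{eq:M}\\
W_c(u)=\max_{x\in\X}\{-u^\top(x-x_c)-\Gamma(x)\},\qquad\omega_c(r)=\max_{x\in\X}\{r|x-x_c|-\Gamma(x)\}\le\dX r.\label{eq:dual}
\end{gather}
Let $\kappa_N^2=N^{-1}\sum_{i\le N}\kappa(\xi_i)^2$. Let $Y$ be independent of the data, with $\Prob(Y>C_0(\sqrt n+v))=e^{-v^2}$ for $v\ge0$, where $C_0$ is the absolute constant fixed in Lemma~\ref{lem:chain}. Set
\[
R_N=6\kappa_NY/\sqrt N .
\]
Then $\E[R_N^2]\le Cn\kb^2/N$ with $C=144C_0^2$. Since $\kappa_N^2\to\kb^2$ in $L^1$, the sequence $NR_N^2$ converges in $L^1$ and is uniformly integrable.

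\subsection{A Convex-Order Bound}

\begin{lemma}\label{lem:chain}
Let $z_0\in\mathcal T\subseteq B(z_0,t)\subset\R^n$, and let $\varphi(z,\xi)$ be measurable in $\xi$ and $\kappa(\xi)$-Lipschitz in $z\in\mathcal T$. If $C_0$ is large enough, then $\sup_{z\in\mathcal T}|\G_N(\varphi(z,\cdot)-\varphi(z_0,\cdot))|\preceq t\kappa_NY$.
\end{lemma}

\begin{proof}
By (K1), the left side is $\preceq2U$, where $U=\sup_z|N^{-1/2}\sum_i\epsilon_i(\varphi(z,\xi_i)-\varphi(z_0,\xi_i))|$ and the $\epsilon_i$ are independent random signs. Given the data, Hoeffding's inequality bounds the sub-Gaussian norm of the increments of this process by a constant times $\kappa_N|z-z'|$. The set $\mathcal T$ has an $\varepsilon$-net of size at most $(3t/\varepsilon)^n$ for $\varepsilon\le t$, so its entropy integral is at most a constant times $t\sqrt n$. By (K2), for a large absolute $C_0$,
\[
\Prob\big(2U>C_0t\kappa_N(\sqrt n+v)\mid\xi_1,\dots,\xi_N\big)\le e^{-v^2}\qquad(v\ge0).
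\]
Thus $2U$ is stochastically smaller than $t\kappa_NY$.
\end{proof}

\begin{lemma}\label{lem:dom}
For all $c$, $N$, and $\rho>0$, we have $M_N^\rho\preceq\omega_c(\rho R_N)$.
\end{lemma}

\begin{proof}
For each integer $j$ such that $\X_j=\{x\in\X:2^{j-1}<|x-x_c|\le2^j\}$ is nonempty, let $\Gamma_j=\inf_{\X_j}\Gamma$. These indices are bounded above. Fix $a\ge0$ and put $r=\rho R_N/6$. Applying Lemma~\ref{lem:chain} on $\X\cap B(x_c,2^j)$ gives
\[
\E(M_N^\rho-a)_+\le\sum_j\E\Big(\rho\sup_{\X_j}Z_N-\Gamma_j-a\Big)_+\le\E\sum_j(2^jr-\Gamma_j-a)_+ .
\]
If the last sum is nonzero, let $k$ be the largest index with a positive term. The sum is then at most $\sum_{j\le k}2^jr=2^{k+1}r$. By \eqref{eq:dual} and $\Gamma_k<2^kr-a$,
\[
\omega_c(6r)\ge3\cdot2^kr-\Gamma_k>2^{k+1}r+a .
\]
In either case the sum is at most $(\omega_c(\rho R_N)-a)_+$.
\end{proof}

A nonnegative sequence $U_N$ is uniformly integrable exactly when $\sup_N\E(U_N-a)_+\to0$ as $a\to\infty$. Lemma~\ref{lem:dom} therefore has two consequences:
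\begin{equation}\label{eq:UI}
\begin{aligned}
&NM_N^2\text{ is uniformly integrable for every }c;\\
&NM_N^\rho\text{ is uniformly integrable if }\omega_c(r)\le Lr^2\text{ for some $L$ and all }r.
\end{aligned}
\end{equation}
The first uses $\omega_c(r)\le\dX r$ and the test function $z\mapsto(Nz^2-a)_+$.

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:dom}, \eqref{eq:M}, and \eqref{eq:dual}.

For (ii), put $s=\sqrt n\,r$. The ball $B(0,r)$ lies in the convex hull of the points $\pm se_i$. Since $W_c$ is convex and nonnegative,
\[
\omega_c(r)\le\sum_{i=1}^n\big[W_c(se_i)+W_c(-se_i)\big]=\sum_{i=1}^n\big[2\vs(c)-\vs(c+se_i)-\vs(c-se_i)\big].
\]
Fix all coordinates except $c_i$. Along this line, $\vs$ is concave with slopes in an interval of length at most $\dX$. Hence minus its second derivative is a measure $\mu_i$ of mass at most $\dX$. The $i$th summand equals $\int(s-|c_i-z|)_+\,\mu_i(dz)$, whose integral over $c_i\in\R$ is at most $s^2\dX$. The mean of $\omega_c(r)$ over $c$ is thus at most $n^2\phi\,\dX r^2$. Now apply (i) and Tonelli's theorem.

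For (iii), let $\psi_N(\theta)=\E[\vh_N(\theta)]-\vs(c)$. This function is concave, because $\vh_N$ is a minimum of affine functions. It is Lipschitz by Assumption~\ref{as:basic}(c), and $\psi_N(0)=-b_N\le0$. Consequently,
\begin{equation}\label{eq:bracket}
\psi_N(\theta)\ge0\quad\Longrightarrow\quad\tu\text{ exists},\quad\tu\le\theta,\quad\text{and }\psi_N\ge0\text{ on }[\tu,\theta].
\end{equation}
Concavity also gives $\psi_N(\theta)\ge-b_N+\theta\Delta_N$. Take $\theta=b_N/\Delta_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
By Theorem~\ref{thm:finite}(iii), it suffices to bound $b_N(c)$. The case $\alpha=1/2$ is Theorem~\ref{thm:finite}(i). Let $\alpha>1/2$ and $s=n-2+2\alpha$.

The distributional Laplacian of the convex function $-\vs$ is a nonnegative Radon measure $\mu$. Let $\overline W(r)$ be the average of $W_c$ over the sphere of radius $r$, and let $a_n$ be the area of the unit sphere, with $a_1=2$. Then
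\begin{equation}\label{eq:sphere}
\overline W(r)=\int_0^r\frac{\mu(B(c,t))}{a_nt^{n-1}}\,dt .
\end{equation}
Indeed, for smooth functions the divergence theorem gives the corresponding identity between any two positive radii. It passes to $W_c$ by mollification. Letting the inner radius tend to zero and using $W_c(0)=0$ gives \eqref{eq:sphere}.

For $|u|\le r$, Jensen's inequality bounds $W_c(u)$ by the average of $W_c$ over $B(u,r)$. Since $W_c\ge0$, this is at most $2^n$ times its average over $B(0,2r)$. As $\overline W$ is nondecreasing, we obtain $\omega_c(r)\le2^n\overline W(2r)$.

Define
\[
\mathcal E_\alpha=\Big\{c:\limsup_{t\downarrow0}t^{-s}\mu(B(c,t))=\infty\Big\}.
\]
By (K3), $\calH^s(\mathcal E_\alpha)=0$. If $c\notin\mathcal E_\alpha$, the integrand in \eqref{eq:sphere} is $O(t^{2\alpha-1})$ near zero, so $\omega_c(r)=O(r^{2\alpha})$ as $r\downarrow0$. Since also $\omega_c(r)\le\dX r$, there is $L<\infty$ with $\omega_c(r)\le Lr^{2\alpha}$ for all $r$. Theorem~\ref{thm:finite}(i) and Jensen's inequality give $b_N(c)\le L(\E R_N^2)^\alpha=O(N^{-\alpha})$.
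\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
The cost is 1-Lipschitz in $\xi$, so $H_N\le1$. Moving mass $\varepsilon\le1/N$ from one observation a distance $1/\varepsilon$ to the left stays in $\calP_N$ and raises the expected cost by at least $1-\varepsilon$. Thus $H_N\equiv1$ and $\vh_N(\theta)=\vh_N(0)+\theta$. Since $b_N(c)\le1$, we have $\tu=b_N(c)$.

Let $\pi(y)=\Prob^\star(\xi>y)$, and let $\nu$ be the image of Lebesgue measure on $[0,1]$ under $\pi$. Every probability measure $\nu$ on $[1/4,3/4]$ arises in this way: for $y\in[0,1)$, take $\pi(y)$ to be its $(1-y)$-quantile. We have $F(x)=-\int_0^{x_1}\pi(y)\,dy$, and $\pi$ is nonincreasing. Therefore
\begin{equation}\label{eq:invval}
\vs(c)=-\int_0^1(\pi(y)-c_1)_+\,dy+\sum_{i\ge2}\min\{c_i,0\}.
\end{equation}
The same formula with the empirical survival function gives $\vh_N(0)$. Letting $N\widehat p$ be binomial with parameters $(N,p)$, we get
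\[
b_N(c)=\int k_N(c_1,p)\,\nu(dp),\qquad k_N(t,p)=\tfrac12\big(\E|\widehat p-t|-|p-t|\big)\ge0 .
\]
For $p\in[1/4,3/4]$, the variable $U=\sqrt N(\widehat p-p)$ has $\E U^2\ge3/16$ and $\E U^4\le1$. H\"older's inequality gives $\E|U|\ge(3/16)^{3/2}>4a$, where $a=1/50$. Hence $k_N(t,p)\ge2a/\sqrt N-|p-t|$, and
\begin{equation}\label{eq:lower}
\sqrt N\,b_N(c)\ge a\,\nu\big(B(c_1,a/\sqrt N)\big).
\end{equation}

(i) Let $d=2\alpha-1$. Choose $\nu$ with compact support $\mathcal C\subseteq[1/4,3/4]$ such that $\nu(B(t,r))/r^d$ is bounded above and away from zero for $t\in\mathcal C$ and $0<r\le1$. One can take a point mass if $d=0$, the natural measure on a self-similar Cantor set of dimension $d$ if $0<d<1$, and the uniform law if $d=1$. By \eqref{eq:lower}, $\liminf_NN^\alpha b_N(c)>0$ on $\mathcal C\times\R^{n-1}$.

By \eqref{eq:invval}, the measure $\mu$ in the preceding proof is the product of $\nu$ and Lebesgue measure on $\R^{n-1}$. Thus $\mu(B(c,t))\le C't^{n-1+d}$ for a constant $C'$ and all $c,t$. That proof then gives $b_N(c)=O(N^{-\alpha})$ for every $c$. Summing the same bound over any cover by balls shows that $\calH^{n-1+d}(\mathcal C\times\R^{n-1})>0$.

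(ii) Let $\nu$ be concentrated on the rationals of $[1/4,3/4]$, with an atom at each. The function $b_N$ is continuous, so
\[
\mathcal U_k=\bigcup_{N\ge k}\big\{c\in[1/4,3/4]:\sqrt Nb_N(c)>\varepsilon_N\big\}
\]
is relatively open. By \eqref{eq:lower}, it contains every atom. By Baire's theorem, the irrational points of $\bigcap_k\mathcal U_k$ are dense. At such a point the solution is unique. Otherwise the convex objective would be constant on an interval, forcing $\pi=c$ almost everywhere there and hence $\nu(\{c\})>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reg}}

\begin{proof}
Solutions of \eqref{eq:SO} are supergradients of $\vs$. By (K4) applied to $-\vs$, there is a Borel set $\mathcal R$ of full measure on which the solution is unique and (R1) holds.

Fix $\xi$ and put $\varphi_\xi(c)=f(x(c),\xi)$. For $c\in\mathcal R$,
\begin{equation}\label{eq:pointlip}
|\varphi_\xi(c+u)-\varphi_\xi(c)|\le\kappa(\xi)\big(|Au|+o(|u|)\big).
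\end{equation}
By (K5), $\varphi_\xi$ is differentiable almost everywhere.

Call a pair $(c,\xi)$ good if the limit of $\sqrt N[\varphi_\xi(c+u/\sqrt N)-\varphi_\xi(c)]$ exists in $\R$ for every rational $u$ and equals $\zeta^\top u$, where $\zeta_i=\zeta_i(c,\xi)$ is the limit for $u=e_i$. The map $(c,\xi)\mapsto\varphi_\xi(c)$ is jointly measurable and the conditions are countable, so the set of good pairs is measurable. For each $\xi$, almost every $c$ gives a good pair. By Fubini's theorem, for almost every $c\in\mathcal R$ the pair is good for $\Prob^\star$-almost every $\xi$.

For such a pair, \eqref{eq:pointlip} gives $|\zeta^\top u|\le\kappa(\xi)|Au|$ for rational $u$, and then for all $u$ by continuity. Hence $\zeta$ is orthogonal to $\ker A$, and $\zeta=-Ag$ for a unique $g=g(\xi)\in\range A$, which is measurable in $\xi$. Choosing $u$ with $Au=g$ shows that $|g|\le\kappa(\xi)$. Setting $g=0$ for the remaining $\xi$ gives (R2).
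\end{proof}

\subsection{Second-Order Expansion of the SAA Problem}

\begin{lemma}\label{lem:expand}
Let $c$ be regular. Then $NM_N=\frac12S_N^\top AS_N+o_\Prob(1)$. Moreover, if $\xh\in\X$ is $\varepsilon_N$-optimal for SAA with $\varepsilon_N=o_\Prob(1/N)$, then $\sqrt N(\xh-x_c)=-AS_N+o_\Prob(1)$.
\end{lemma}

\begin{proof}
By (R1) and \eqref{eq:dual}, there is $L$ with $\omega_c(r)\le Lr^2$ for all $r$. For $x\in\X$ write $y=\sqrt N(x-x_c)$, and define
\[
q_N(y)=N\Gamma(x),\qquad r_N(y,\xi)=\sqrt N\,[f(x,\xi)-f(x_c,\xi)]-g(\xi)^\top y .
\]
The function $r_N(\cdot,\xi)$ is $2\kappa(\xi)$-Lipschitz and vanishes at zero. We have
\begin{equation}\label{eq:local}
N[\Gamma(x)-Z_N(x)]=q_N(y)+S_N^\top y+\G_Nr_N(y,\cdot),
\end{equation}
and the minimum of the left side is $-NM_N$. By \eqref{eq:dual} and (R1),
\begin{equation}\label{eq:wN}
w_N(u):=\max_y\{-u^\top y-q_N(y)\}=NW_c(u/\sqrt N)\to\tfrac12u^\top Au
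\end{equation}
uniformly on bounded sets. For $\tau>0$, let $\Lambda_N(\tau)=\{y:q_N(y)\le\tau\}$. Taking $r=N^{-1/2}$ in \eqref{eq:dual} shows that $\Lambda_N(\tau)\subseteq B(0,\tau+L)$.

\emph{Step 1: $\sup_{y\in\Lambda_N(\tau)}\E[r_N(y,\xi)^2]\to0$.} By compactness, it suffices to consider $y_N\in\Lambda_N(\tau)$ converging to some $y$ along a subsequence. By \eqref{eq:wN}, $-u^\top y\le\tau+\frac12u^\top Au$ for all $u$. Scaling $u\in\ker A$ shows that $y\perp\ker A$, so $y=-Au$ for some $u$.

For rational $u'$, put $y_N'=\sqrt N(x(c+u'/\sqrt N)-x_c)$. Then $y_N'\to-Au'$ by (R1), and $r_N(y_N',\xi)\to0$ almost surely by (R2). Thus $\limsup|r_N(y_N,\xi)|\le2\kappa(\xi)|A(u-u')|$. Letting $u'\to u$ gives $r_N(y_N,\xi)\to0$ almost surely. Since $|r_N(y_N,\xi)|\le2(\tau+L)\kappa(\xi)$, dominated convergence applies.

\emph{Step 2: $\sup_{y\in\Lambda_N(\tau)}|\G_Nr_N(y,\cdot)|\to0$ in probability.} Cover $\Lambda_N(\tau)$ by at most $J_\delta=(1+2(\tau+L)/\delta)^n$ balls of radius $\delta$ centered in $\Lambda_N(\tau)$. For fixed $\delta$, the maximum over the centers tends to zero in $L^2$ by Step 1. By Lemma~\ref{lem:chain} applied to $r_N/2$ and Markov's inequality, the probability that the process differs from its central value by more than $2\varepsilon$ on some ball is at most
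\[
\varepsilon^{-1}J_\delta\,\E(2\delta\kappa_NY-\varepsilon)_+\;\xrightarrow[N\to\infty]{}\;\varepsilon^{-1}J_\delta\,\E(2\delta\kb Y-\varepsilon)_+ .
\]
The right side tends to zero as $\delta\downarrow0$, because $Y$ has Gaussian tails.

\emph{Step 3: the optimal value.} Let $\xh$ be as in the statement (an exact minimizer qualifies), and let $\yh=\sqrt N(\xh-x_c)$. Comparison with $x_c$ gives $\Gamma(\xh)\le Z_N(\xh)+\varepsilon_N$. Hence
\[
\Gamma(\xh)\le2Z_N(\xh)-\Gamma(\xh)+2\varepsilon_N\le M_N^{\rho}+2\varepsilon_N\qquad\text{with }\rho=2 .
\]
By \eqref{eq:UI}, $q_N(\yh)=O_\Prob(1)$.

The point $y_N^\circ=\sqrt N(x(c+S_N/\sqrt N)-x_c)$ minimizes $q_N(y)+S_N^\top y$, with value $-w_N(S_N)$. Since $S_N=O_\Prob(1)$, (R1) gives $y_N^\circ=O_\Prob(1)$, and so $q_N(y_N^\circ)=O_\Prob(1)$. By Step 2, the last term of \eqref{eq:local} is $o_\Prob(1)$ at both $y_N^\circ$ and $\yh$. Therefore
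\begin{equation}\label{eq:chain}
-NM_N\le-w_N(S_N)+o_\Prob(1)\le q_N(\yh)+S_N^\top\yh+o_\Prob(1)\le-NM_N+o_\Prob(1).
\end{equation}
With \eqref{eq:wN}, this proves the first claim.

\emph{Step 4: the solution.} For fixed $v$, we have $-(S_N+v)^\top\yh-q_N(\yh)\le w_N(S_N+v)$. Combining this with \eqref{eq:chain} and \eqref{eq:wN} gives
\[
-v^\top(\yh+AS_N)\le\tfrac12v^\top Av+o_\Prob(1).
\]
Taking $v=\pm\delta e_i$ bounds the absolute value of the $i$th coordinate of $\yh+AS_N$ by $\delta A_{ii}/2+o_\Prob(1)$. Since $\delta>0$ is arbitrary, the second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Under Assumption~\ref{as:shape}, put $h_N=H_N/s_N$ and $V_N(\lambda)=\min_{x\in\X}\{c^\top x+F_N(x)+\lambda h_N(x)\}$ for $\lambda\ge0$. Then $\vh_N(\theta)=V_N(s_N\theta)$, and $\|h_N\|_\infty$ is uniformly integrable.

\begin{lemma}\label{lem:slope}
Under Assumption~\ref{as:shape}, the following hold for every $c$.
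\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item If $\lambda_N\ge0$ tends to zero in probability, then $V_N(\lambda_N)-V_N(0)=\lambda_N\eta_N$, where $|\eta_N|\le\|h_N\|_\infty$ and
\[
\min_{\X^\star(c)}h-o_\Prob(1)\le\eta_N\le\max_{\X^\star(c)}h+o_\Prob(1).
\]
If $\X^\star(c)$ is a singleton, every minimizer for $V_N(\lambda_N)$ is $\lambda_No_\Prob(1)$-optimal for SAA.
\item Suppose $z_Ns_N\to\infty$ and $z_N[\E V_N(t/z_N)-\vs(c)]\to\psi(t)$ for all $t\ge0$, where $\psi$ is strictly increasing and vanishes at $t^\star\ge0$. Then $\tu$ exists for large $N$ and $z_Ns_N\tu\to t^\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x^0$ and $x^1$ be minimizers for $V_N(0)$ and $V_N(\lambda_N)$. Inserting each into the other problem gives
\[
\lambda_Nh_N(x^1)\le V_N(\lambda_N)-V_N(0)\le\lambda_Nh_N(x^0).
\]
Both objectives converge uniformly in probability to $c^\top x+F(x)$. By compactness, the largest distance from their minimizers to $\X^\star(c)$ tends to zero in probability. The bounds on $\eta_N$ follow from $\|h_N-h\|_\infty\to0$ and the continuity of $h$; when $\lambda_N=0$, set $\eta_N=h_N(x_c)$. The SAA optimality gap of $x^1$ is $\lambda_N(\eta_N-h_N(x^1))$, which gives the last claim.

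(b) For $t>t^\star$ and large $N$, the size $t/(z_Ns_N)$ lies in $[0,1]$ and $\psi_N$ is positive there. For $0\le t<t^\star$, it is eventually negative there. Apply \eqref{eq:bracket}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The vector $S_N$ converges in law to $N(0,\Sigma)$. By Lemma~\ref{lem:expand} and \eqref{eq:UI}, $Nb_N=\E[NM_N]\to\frac12\tr(A\Sigma)$. This proves (i).

By (i), Lemma~\ref{lem:slope}(a), and the uniform integrability of $\eta_N$,
\[
N[\E V_N(t/N)-\vs(c)]\to t\,h(x_c)-\beta(c).
\]
Lemma~\ref{lem:slope}(b) with $z_N=N$ proves (ii).

For (iii), apply Lemma~\ref{lem:slope}(a) with $\lambda_N=s_N\theta_N=O_\Prob(1/N)$. It gives $\vh_N(\theta_N)=\vh_N(0)+s_N\theta_Nh(x_c)+o_\Prob(1/N)$ and shows that $\xh$ is $o_\Prob(1/N)$-optimal for SAA. Now use \eqref{eq:M} and Lemma~\ref{lem:expand}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mix}}

\begin{proof}
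Use $y=T(x)$ as the decision variable. The set $T(\X)\subset\R^k$ is compact, and $\widetilde f(y,\xi)=f(T^{-1}(y),\xi)$ is $\kappa(\xi)/\delta$-Lipschitz in $y$. This change of variable preserves all optimal values and Assumption~\ref{as:shape}. Under the mixture with weights $w$, the expected cost is $\E_{\Q_0}[\widetilde f(y,\xi)]+w^\top y$. Its solution at cost vector $u$ is therefore the solution of the $\Q_0$-problem at cost vector $w+u$.

Apply the proof of Proposition~\ref{prop:reg} to the $\Q_0$-problem, using the measure $(k+1)^{-1}\sum_{i=0}^k\Q_i$ in the Fubini step. This measure dominates every mixture. Hence, for almost every $w$, the cost vector $0$ is regular for the mixture problem in the variable $y$, and Theorem~\ref{thm:exact} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
By \eqref{eq:M}, $\sqrt N(\vh_N(0)-\vs(c))=\G_Nf(x_c,\cdot)-\sqrt NM_N$. The squares of the first term are uniformly integrable, since that term converges in law to a normal variable with the same second moment. The squares of the second are uniformly integrable by \eqref{eq:UI}. The weak limit of the difference is $\min_{\X^\star(c)}\G$ by (K6). This proves (i).

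For (ii), fix $t\ge0$. The process $\sqrt N(F_N-F)+th_N$ converges in law to $\G+th$ in $C(\X)$. By (K6), $\sqrt N(V_N(t/\sqrt N)-\vs(c))$ converges in law to $\min_{\X^\star(c)}(\G+th)$. This sequence differs from $\sqrt N(\vh_N(0)-\vs(c))$ by at most $t\|h_N\|_\infty$, so it is uniformly integrable. Its means therefore converge to $\psi(t)=\E\min_{\X^\star(c)}(\G+th)$. The function $\psi$ is continuous, satisfies $\psi(0)\le0$, and has slope at least $\min_{\X^\star(c)}h>0$. It thus has a unique zero, and Lemma~\ref{lem:slope}(b) applies with $z_N=\sqrt N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:data}}

\begin{proof}
\emph{Step 1: the batch statistics.} Consider either $(\alpha,p,\ell_\star)=(1/2,2,\gamma(c))$ with $c$ arbitrary, or $(\alpha,p,\ell_\star)=(1,1,\beta(c))$ with $c$ regular. In both cases $(N^\alpha M_N)^p$ is uniformly integrable by \eqref{eq:UI}, and $N^\alpha\E M_N\to\ell_\star$.

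Apply \eqref{eq:M} to a group and to its batches. The sample averages at $x_c$ cancel, leaving
\[
m^\alpha D_j=\frac1K\sum_{k=1}^Km^\alpha M_{m,k}-K^{-\alpha}(Km)^\alpha M' .
\]
Here the $M_{m,k}$ are independent copies of $M_m$, and $M'$ has the law of $M_{Km}$. The last term tends to zero in $L^p$. In the first term, truncate each summand at a level $a$. The average of the truncated summands has variance at most $a^2/K$. The average of the remainders has $L^p$ norm tending to zero as $a\to\infty$, uniformly in $N$. Hence $m^\alpha D_j\to\ell_\star$ in $L^p$.

\emph{Step 2: the bias estimate.} Let $\mathcal A_N=\{D_1>m^{-3/4}\}$. We always have $0\le\sqrt N\,\bh\le\sqrt mD_2$, with equality on the right on $\mathcal A_N$. If $\gamma(c)>0$, then $\Prob(\mathcal A_N)\to1$ by Step 1. If $\gamma(c)=0$, the upper bound tends to zero in $L^2$. In both cases,
\begin{equation}\label{eq:b1}
\sqrt N\,\bh\to\gamma(c)\quad\text{in }L^2 .
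\end{equation}
If $c$ is regular, then $\Prob(\mathcal A_N)\le m^{3/4}\E D_1=O(m^{-1/4})$. The two groups are independent and $m\sim N^{3/4}/2$, so
\[
\E|N\bh-mD_2|\le\sqrt{N/m}\;\E[mD_2]\,\Prob(\mathcal A_N)=O(N^{1/2}m^{-3/4})=O(N^{-1/16}).
\]
Thus, for regular $c$,
\begin{equation}\label{eq:b2}
N\bh\to\beta(c)\quad\text{in }L^1 .
\end{equation}

\emph{Step 3: the size parameter.} Put $\lambda_N=\min\{s_N,N^{-1/4}\}$, so that $\lambda_N\to0$ and $\sqrt N\lambda_N\to\infty$. By Lemma~\ref{lem:slope}(a) and \eqref{eq:b1}, $V_N(\lambda_N)-V_N(0)>\bh$ with probability tending to one. On that event, continuity shows that the equation defining $\thh$ has a solution and that $s_N\thh\le\lambda_N$. Let $I_N$ be the indicator that the equation has a solution. Then $I_N\to1$ and $s_N\thh\to0$ in probability, and
\[
\vh_N(\thh)=\vh_N(0)+I_N\bh .
\]
The limits \eqref{eq:b1} and \eqref{eq:b2} remain valid with $I_N\bh$ in place of $\bh$. Part (i) now follows from Theorem~\ref{thm:all}(i) and the weak limit in its proof. The bias statement in (ii) follows from Theorem~\ref{thm:exact}(i). Finally, for regular $c$, Lemma~\ref{lem:slope}(a) gives $s_N\thh\,(h(x_c)+o_\Prob(1))=I_N\bh$. Hence $Ns_N\thh\to\beta(c)/h(x_c)$ in probability, and Theorem~\ref{thm:exact}(ii) gives the limit of $\thh/\tu$.
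\end{proof}

\section{Known Results Used in the Proofs}\label{app:known}

\begin{enumerate}[label=(K\arabic*),itemsep=1mm]
\item \emph{Symmetrization} \citep[Lemma 2.3.1]{vdVW}. For a class of integrable functions $\varphi$, independent uniform signs $\epsilon_i$, and convex nondecreasing $\Psi$,
\[
\E\Psi\big(\sup\nolimits_\varphi|\G_N\varphi|\big)\le\E\Psi\big(2\sup\nolimits_\varphi|N^{-1/2}\textstyle\sum_i\epsilon_i\varphi(\xi_i)|\big).
\]
Our suprema are measurable, by continuity in the index.

\item \emph{Dudley's tail bound} \citep[Theorem 8.1.6]{Vershynin}. Let a process $(U_z)$ on a metric space $(\mathcal T,d)$ with covering numbers $\mathcal N(\varepsilon)$ satisfy $\|U_z-U_{z'}\|_{\psi_2}\le k\,d(z,z')$. With probability at least $1-2e^{-v^2}$, the quantity $\sup_{z,z'}|U_z-U_{z'}|$ is at most an absolute constant times $k\big(\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+v\operatorname{diam}\mathcal T\big)$.

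\item \emph{Upper densities} \citep[a consequence of Theorem 6.9 of][]{Mattila}. For a Radon measure $\mu$ on $\R^n$ and $s>0$, the set where $\limsup_{t\downarrow0}t^{-s}\mu(B(c,t))=\infty$ has $\calH^s$ measure zero.

\item \emph{Alexandrov's theorem} \citep[Theorem 14.25]{Villani}. Let $\varphi:\R^n\to\R$ be convex. At almost every $c$ it is differentiable, and there is a symmetric positive semidefinite $A$ such that
\begin{gather*}
\varphi(c+u)=\varphi(c)+\nabla\varphi(c)^\top u+\tfrac12u^\top Au+o(|u|^2),\\
\sup_{z\in\partial\varphi(c+u)}|z-\nabla\varphi(c)-Au|=o(|u|).
\end{gather*}

\item \emph{Stepanov's theorem} \citep[3.1.9]{Federer}. A function $\varphi:\R^n\to\R$ is differentiable at almost every point $c$ at which $\limsup_{u\to0}|\varphi(c+u)-\varphi(c)|/|u|<\infty$.

\item \emph{Central limit theorem and delta method} (\citealp{Shapiro}; \citealp[Section 5.1]{SDR}). Under Assumption~\ref{as:basic}(a)--(b), $\sqrt N(F_N-F)$ converges in law to $\G$ in $C(\X)$. If $\sqrt N(\varphi_N-\varphi)$ converges in law to $U$ in $C(\X)$, with $\varphi$ deterministic, then $\sqrt N(\min\varphi_N-\min\varphi)$ converges in law to the minimum of $U$ over the minimizers of $\varphi$.
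\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2019)]{AGH} Agarwal, N., Gonen, A., Hazan, E., 2019. Learning in non-convex games with an optimization oracle. COLT. arXiv:1810.07362.
\bibitem[Bolte et al.(2011)]{BDL} Bolte, J., Daniilidis, A., Lewis, A.S., 2011. Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. 36, 55--70.
\bibitem[Davis et al.(2023)]{DDJ} Davis, D., Drusvyatskiy, D., Jiang, L., 2023. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632.
\bibitem[Drusvyatskiy et al.(2016)]{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S., 2016. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513--534.
\bibitem[Federer(1969)]{Federer} Federer, H., 1969. Geometric Measure Theory. Springer.
\bibitem[Iyengar et al.(2023)]{ILW} Iyengar, G., Lam, H., Wang, T., 2023. Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.
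\bibitem[Jin et al.(2025)]{Jin} Jin, Z., Cheng, J., Long, D.Z., Pan, K., 2025. Harmonizing SAA and DRO. arXiv:2508.18767.
\bibitem[Mattila(1995)]{Mattila} Mattila, P., 1995. Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press.
\bibitem[Mohajerin Esfahani and Kuhn(2018)]{MEK} Mohajerin Esfahani, P., Kuhn, D., 2018. Data-driven distributionally robust optimization using the Wasserstein metric. Math. Program. 171, 115--166.
\bibitem[Nguyen et al.(2026)]{NWG} Nguyen, H.D., Westerhout, J., Guo, X., 2026. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.
\bibitem[Partani(2007)]{Partani} Partani, A., 2007. Adaptive Jackknife Estimators for Stochastic Programming. Ph.D. thesis, University of Texas at Austin.
\bibitem[Politis et al.(1999)]{PRW} Politis, D.N., Romano, J.P., Wolf, M., 1999. Subsampling. Springer.
\bibitem[Shapiro(1991)]{Shapiro} Shapiro, A., 1991. Asymptotic analysis of stochastic programs. Ann. Oper. Res. 30, 169--186.
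\bibitem[Shapiro et al.(2014)]{SDR} Shapiro, A., Dentcheva, D., Ruszczy\'nski, A., 2014. Lectures on Stochastic Programming, 2nd ed. SIAM.
\bibitem[Suggala and Netrapalli(2020)]{SN} Suggala, A.S., Netrapalli, P., 2020. Online non-convex learning: Following the perturbed leader is optimal. ALT. arXiv:1903.08110.
\bibitem[Tsang and Shehadeh(2024)]{TS} Tsang, M.Y., Shehadeh, K.S., 2024. On the trade-off between distributional belief and ambiguity: Conservatism, finite-sample guarantees, and asymptotic properties. arXiv:2410.19234.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.
\bibitem[van der Vaart and Wellner(1996)]{vdVW} van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.
\bibitem[Vershynin(2018)]{Vershynin} Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.
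\bibitem[Villani(2009)]{Villani} Villani, C., 2009. Optimal Transport: Old and New. Springer.
\bibitem[Wang et al.(2023)]{Wang} Wang, S., Wang, H., Li, X., Honorio, J., 2023. Learning against distributional uncertainty: On the trade-off between robustness and specificity. arXiv:2301.13565.
\bibitem[Yang and Yuan(2026)]{YY} Yang, H., Yuan, M., 2026. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.
\end{thebibliography}

\end{document}
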